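# Integrability and Quadratic Variation in the Regularization of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularization of monotone variational inequalities by a Lipschitz continuous, strongly monotone operator $B$. In Hilbert spaces of dimension at least three, the regularized solutions have finite quadratic variation for every solvable problem if and only if $B$ selects solutions by minimizing one fixed function. Otherwise there is $p>2$ such that every convergent selection method depending continuously on the data makes more than $\delta^{-p}$ jumps of size $\delta$, for all small $\delta$, on some smooth convex problem. In finite dimensions, for each solvable problem, almost every constant shift of $B$ gives finite $p$-variation for all $p>2$. We apply these results to iterative regularization and to Haugazeau's method.

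## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be monotone and weakly continuous along segments. We consider the variational inequality (VI)

$$x^*\in C,\qquad \langle Ax^*,x-x^*\rangle\ge0,\quad x\in C. \tag{1.1}$$

Its solution set $S$ is closed and convex, and we always assume that it is nonempty.

A *regularizer* is an $L$-Lipschitz, $\beta$-strongly monotone operator $B:H\to H$, where $\beta>0$. Such an operator is bijective. We denote its zero by $o$ and put $\kappa=L/\beta$. We write $x\preceq y$ if $\langle Bx,y-x\rangle\ge0$; this relation need not be transitive. By strong monotonicity,

$$x\preceq y\quad\Longrightarrow\quad \beta\|y-x\|^2\le\langle By,y-x\rangle. \tag{1.2}$$

Each nonempty closed convex set $K$ contains exactly one point $\xi(K)$ such that $\xi(K)\preceq y$ for all $y\in K$.

In the tradition of Browder [2] and Bakushinskii and Polyak [3], Xu and Xu [1] replace (1.1) by

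$$x_\varepsilon\in C,\qquad\langle Ax_\varepsilon+\varepsilon Bx_\varepsilon,x-x_\varepsilon\rangle\ge0,\quad x\in C. \tag{1.3}$$

This problem has a unique solution, and we call $(x_\varepsilon)_{0<\varepsilon\le1}$ the *path*.

**Theorem 1.1** ([1, Theorem 2.2]). *The path converges in norm to $\xi(S)$ as $\varepsilon\to0$.*

We also need the following standard estimates.

**Lemma 1.2.** *If $0<\varepsilon'<\varepsilon\le1$ and $x^*\in S$, then $x_\varepsilon\preceq x_{\varepsilon'}$, $x_\varepsilon\preceq x^*$, and*

$$\|x_\varepsilon-x^*\|\le\frac{\|Bx^*\|}{\beta},\qquad \|x_{\varepsilon'}-x_\varepsilon\|\le\frac{\varepsilon-\varepsilon'}{\beta\varepsilon'}\|Bx_\varepsilon\|. \tag{1.4}$$

*Proof.* Test each of the two regularized VIs with the solution of the other and add. Monotonicity of $A$ gives
$$(\varepsilon-\varepsilon')\langle Bx_\varepsilon,x_{\varepsilon'}-x_\varepsilon\rangle\ge\beta\varepsilon'\|x_{\varepsilon'}-x_\varepsilon\|^2.$$
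The same computation with (1.1) gives $x_\varepsilon\preceq x^*$, and (1.2) applies. □

The convergence in Theorem 1.1 can be arbitrarily slow, but one can still ask how much the path oscillates. For a family $(u_t)$ with a totally ordered index set, its *$p$-variation* is

$$V_p=\sup_{t_0<\dots<t_n}\Big(\sum_{i=1}^n\|u_{t_i}-u_{t_{i-1}}\|^p\Big)^{1/p}.$$

Let $N_\delta$ be the supremum of the number of *jumps* $s_1<t_1\le s_2<t_2\le\cdots$ with $\|u_{t_i}-u_{s_i}\|\ge\delta$. Then $\delta^pN_\delta\le V_p^p$. Conversely, a bounded family with $N_\delta=O(\delta^{-p})$ has $V_q<\infty$ for all $q>p$, as one sees by grouping increments by dyadic size.

For the Tikhonov regularizer $Bx=x-a$, the relation $x\preceq y$ is the Pythagorean inequality $\|x-a\|^2+\|y-x\|^2\le\|y-a\|^2$. Lemma 1.2 therefore gives

$$V_2\le\operatorname{dist}(a,S). \tag{1.5}$$

This argument goes back to Halpern [4]. It underlies quantitative forms of Browder's theorem [5], and a refinement is used for inertial methods in [6]. For regularizers without a potential, rates of metastability in the fixed point setting are given in [7, 8]. For the related problem of nested Galerkin approximations, sums of $n$ squared increments are bounded with the loss of a sublinear power of $n$ in [9, 10]. These works do not decide which regularizers admit an estimate like (1.5).

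We answer that question under no assumptions on $B$ beyond those of [1]. Section 2 contains the characterization, together with a lower bound for every regularizer that fails it. Section 3 shows that in finite dimensions the exponent two is restored, up to the endpoint, by almost every shift of $B$. Section 4 treats the iterative method of [1], and Section 5 treats Haugazeau's method.

The proofs use ideas from two other fields. The links between utility functions, absence of cycles and the Frobenius condition are classical in consumer theory [11–13], as is the construction of a utility by planar differential equations (see [14]). The Frobenius theorem for Lipschitz fields is in [15]. We prove the global and quantitative versions that we need. The helical refinement in Lemma 2.5 is modeled on the vertical curves of dimension greater than two constructed by Antonelli and Young [16] in the Heisenberg group.

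## 2. Regularization

We call $B$ *integrable* if there is a function $\Psi:H\to\mathbb R$ such that, for every nonempty closed convex $K$, the point $\xi(K)$ is the unique minimizer of $\Psi$ on $K$.

We call $x$ a *twist point* if $B$ is differentiable at $x$, $Bx\ne0$, and
$$\langle B'(x)u,v\rangle\ne\langle B'(x)v,u\rangle\quad\text{for some }u,v\perp Bx.$$
The absence of twist points is the Frobenius condition.

Let $\mathcal F$ be the set of convex functions on $H$ that attain their minimum and have a $1$-Lipschitz gradient. Each $\varphi\in\mathcal F$ defines a problem (1.1) with $C=H$ and $A=\nabla\varphi$.

**Theorem 2.1.** *Let $\dim H\ge3$ and let $B$ be a regularizer. The following are equivalent.*

(i) *$B$ is integrable.*

(ii) *There is a function $\Psi$ with $0\le\Psi(x)\le\Lambda\|x-o\|^2$, where $\Lambda=2\kappa^2e^{4\pi\kappa(\kappa+1)}$, such that*
$$x\preceq y\quad\Longrightarrow\quad\Psi(x)+\|y-x\|^2\le\Psi(y). \tag{2.1}$$

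(iii) *The path of every solvable VI (1.1) satisfies $V_2^2\le\Lambda\operatorname{dist}(o,S)^2$.*

(iv) *The path of every $\varphi\in\mathcal F$ satisfies $V_p<\infty$ for all $p>2$.*

*If $H$ is finite-dimensional, these conditions hold exactly when the twist points form a null set. If $B$ is of class $C^1$, they hold exactly when there are no twist points.*

The failure in the nonintegrable case is not specific to the path. Give $\mathcal F$ the pseudometric
$$D(\varphi,\tilde\varphi)=\sup_x\frac{\|\nabla\varphi(x)-\nabla\tilde\varphi(x)\|}{1+\|x\|}.$$
A *selection method* for $B$ is a sequence of continuous maps $X_n:\mathcal F\to H$ such that $X_n(\varphi)\to\xi(\arg\min\varphi)$ in norm for every $\varphi\in\mathcal F$.

**Theorem 2.2.** *Let $\dim H\ge3$ and let the regularizer $B$ be nonintegrable. There is $p>2$, depending only on $B$, with the following property. For every selection method there is $\varphi\in\mathcal F$ such that $\{X_n(\varphi)\}$ satisfies $\delta^pN_\delta\to\infty$ as $\delta\to0$.*

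The proofs rest on three lemmas. A *cycle* is a sequence $u_0,\dots,u_m=u_0$, $m\ge1$, with $\langle Bu_i,u_{i+1}-u_i\rangle>0$ for all $i<m$.

In the first two lemmas we translate so that $o=0$ and use polar coordinates $x=e^r\theta$, $\|\theta\|=1$. Put
$$F(r,\theta)=\frac{B(e^r\theta)}{\langle B(e^r\theta),\theta\rangle}.$$
The vector $e^{-r}B(e^r\theta)$ has norm at most $L$, has inner product at least $\beta$ with $\theta$, and is $2L$-Lipschitz in $r$. Hence $\|F\|\le\kappa$, and $F$ is $4\kappa^2$-Lipschitz in $r$. Along a differentiable curve avoiding $0$,

$$\langle Bx,\dot x\rangle=\langle Bx,x\rangle\big(\dot r+\langle F(r,\theta),\dot\theta\rangle\big). \tag{2.2}$$

Thus, over a given smooth curve $\theta(t)$ in the unit sphere, the curves orthogonal to $B$ are $e^{\varrho}\theta$, where

$$\dot\varrho=-\langle F(\varrho,\theta),\dot\theta\rangle. \tag{2.3}$$

**Lemma 2.3.** *If $\dim H\ge2$ and $B$ has no cycle, then condition (ii) of Theorem 2.1 holds.*

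*Proof.* Write $x\ll y$ if $y$ can be reached from $x$ by one or more steps $u\mapsto u'$ with $\langle Bu,u'-u\rangle>0$. This relation is transitive, and $x\ll x$ never holds. If a $C^1$ curve on $[0,1]$ satisfies $\langle Bx,\dot x\rangle>0$, a fine partition shows that $x(0)\ll x(1)$.

Fix a unit vector $\theta_0$. Join each unit vector $\theta$ to $\theta_0$ by a great circular arc, parametrized on $[0,1]$ with speed at most $\pi$. Solve (2.3) along this arc with $\varrho(0)=r$, and set $h(e^r\theta)=\varrho(1)$. With $c=e^{-4\pi\kappa^2}$, the bounds on $F$ and Gronwall's inequality give

$$\big|h(x)-\log\|x\|\big|\le\pi\kappa,\qquad cs\le h(e^sx)-h(x)\le s/c\quad(s\ge0). \tag{2.4}$$

Add a small positive constant to the right side of (2.3), and then move outward along the ray through $\theta_0$. By (2.2), this shows that $x\ll e^s\theta_0$ whenever $s>h(x)$. Adding a small negative constant and reversing the curve shows that $e^s\theta_0\ll x$ whenever $s<h(x)$. Consequently, for nonzero $x,y$, the relation $x\ll y$ implies $h(x)\le h(y)$. Indeed, a number $s\in(h(y),h(x))$ would give $y\ll e^s\theta_0\ll x\ll y$.

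If $0\ne x\preceq y$, then $\langle Bx,y\rangle\ge\langle Bx,x\rangle>0$, so $x\ll e^sy$ for all $s>0$. By (2.4), again $h(x)\le h(y)$. Put $\psi=e^{2h}$ and $\psi(0)=0$. We have shown that $x\preceq y$ implies $\psi(x)\le\psi(y)$.

Now let $x\preceq y$ and $x\ne y$. From $\beta\|x\|^2\le\langle Bx,y\rangle$ and (1.2), both $\|x\|$ and $\|y-x\|$ are at most $\kappa\|y\|$. Put
$$v=\frac{x+y}2,\qquad t=\frac{\|y-x\|^2}{4\kappa^2\|y\|^2}\le\frac14.$$
Then $x\preceq v$ and $\|v\|\le\kappa\|y\|$. By (1.2),
$$\langle Bv,y-v\rangle=\langle Bv,v-x\rangle\ge\frac\beta4\|y-x\|^2\ge t\langle Bv,y\rangle.$$
Hence $v\preceq(1-t)y$. Using (2.4) and $2c\le1$, we get
$$\psi(x)\le\psi((1-t)y)\le(1-t)^{2c}\psi(y)\le\psi(y)-\frac{ce^{-2\pi\kappa}}{2\kappa^2}\|y-x\|^2.$$
The function $\Psi=2\kappa^2c^{-1}e^{2\pi\kappa}\psi$ has the required properties. □

**Lemma 2.4.** *Let $H=\mathbb R^d$, $d\ge3$. If the twist points form a null set, then $B$ has no cycle.*

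*Proof.* Let $\alpha_x(v)=\langle Bx,v\rangle$. At points of differentiability,
$$d\alpha(u,v)=\langle B'u,v\rangle-\langle B'v,u\rangle,$$
and the twist points are those where $\alpha\wedge d\alpha\ne0$. By Rademacher's theorem, $\alpha\wedge d\alpha=0$ almost everywhere.

Let $\chi_\eta$ be a nonnegative mollifier supported in the ball of radius $\eta$, and put $B_\eta=B*\chi_\eta-(B*\chi_\eta)(0)$. This is a smooth regularizer with the same constants, and it vanishes at $0$. Denote the associated objects by $\alpha^\eta$ and $F_\eta$. Since $\|B_\eta x-By\|\le3L\eta$ for $\|x-y\|\le\eta$,

$$(\alpha^\eta\wedge d\alpha^\eta)_x=\int\chi_\eta(x-y)\,(\alpha^\eta_x-\alpha_y)\wedge d\alpha_y\,dy=O(\eta) \tag{2.5}$$

uniformly in $x$.

Suppose that there is a cycle. By monotonicity, $\langle Bx,u_{i+1}-u_i\rangle>0$ on the whole edge $[u_i,u_{i+1}]$, so the closed polygon avoids $0$. Parametrize it smoothly as $e^{r(t)}\theta(t)$, $0\le t\le1$, with velocity vanishing only at the vertices. Let $\varrho$ solve (2.3) with $\varrho(0)=r(0)$. By (2.2), $(r-\varrho)'=g(r-\varrho)+f$, with $g$ bounded and $f>0$ almost everywhere. Therefore

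$$\varrho(1)<r(1)=r(0). \tag{2.6}$$

Since $d\ge3$, there is a smooth homotopy $\theta(s,t)$ in the sphere, with fixed endpoints, from the constant loop at $s=0$ to our loop at $s=1$. For each $s$, solve (2.3) with $F_\eta$ in place of $F$ and initial value $r(0)$. Call the solution $\varrho_\eta(s,t)$, and put $x=e^{\varrho_\eta}\theta$ and $G=\alpha^\eta(x_s)$. Subscripts $s,t$ denote partial derivatives.

We have $G(s,0)=0$. Since $\alpha^\eta(x_t)=0$, we also have $G_t=d\alpha^\eta(x_t,x_s)$. Moreover,
$$x_s=\frac{G}{\langle B_\eta x,x\rangle}\,x+v,\qquad v=e^{\varrho_\eta}\big(\theta_s-\langle F_\eta,\theta_s\rangle\theta\big),\qquad\alpha^\eta(v)=0.$$
The quantities $\|x\|$, $\|x\|^{-1}$, $\|x_t\|$ and $\|v\|$ are bounded independently of $\eta$. By (2.5),
$$\langle B_\eta x,x\rangle\,d\alpha^\eta(x_t,v)=(\alpha^\eta\wedge d\alpha^\eta)(x,x_t,v)=O(\eta).$$
Thus $|G_t|=O(|G|+\eta)$, and Gronwall's inequality gives $G=O(\eta)$.

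At $t=1$ we have $\theta_s=0$, so $\partial_s\varrho_\eta(s,1)=O(\eta)$. Hence $\varrho_\eta(1,1)=r(0)+O(\eta)$. Since $F_\eta\to F$ locally uniformly, $\varrho(1)=r(0)$. This contradicts (2.6). □

Running around a cycle only controls consecutive points. The next lemma produces a rough sequence in which *every* earlier point is related to every later one.

**Lemma 2.5.** *Let $H=\mathbb R^d$, $d\ge3$, and suppose that the twist points have positive measure. There are $p>2$ and a bounded sequence $\{u_i\}$ such that $u_i\preceq u_j$ for all $i<j$ and*

$$\delta^p\,\#\{i:\|u_{i+1}-u_i\|\ge\delta\}\longrightarrow\infty\quad(\delta\to0). \tag{2.7}$$

*Proof.* *Step 1: local coordinates.* Choose orthonormal coordinates $(w,z)\in\mathbb R^{d-1}\times\mathbb R$ and a closed ball $U$ such that the last component $B_d$ is positive on $U$ and the twist points in $U$ have positive measure. On $U$ write $Bx=B_d(x)(b(x),1)$. Extend $b$ to $\mathbb R^d$ by composing with the projection onto $U$, and let $\ell$ bound both its norm and its Lipschitz constant.

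For $y=(w,z)$ and $y'=(w',z')$, put
$$\Omega(y,y')=z'-z+\langle b(y),w'-w\rangle.$$
If $y\in U$, this has the same sign as $\langle By,y'-y\rangle$.

At an interior twist point $y$, define $M_yw=b'(y)(w,-\langle b(y),w\rangle)$. If $u,v\perp By$ have first components $w,w'$, then $\langle B'(y)u,v\rangle=B_d(y)\langle M_yw,w'\rangle$. So $M_y$ is not symmetric. By Lindelöf's theorem there is a nonsymmetric matrix $M$, each neighborhood of which contains $M_y$ for a set of $y$ of positive measure.

For $g=(w,z)$, $g'=(w',z')$ and $r>0$, define
$$\Omega_M(g,g')=z'-z+\langle Mw,w'-w\rangle,\qquad T_x^rg=x+\big(rw,\ r^2z-r\langle b(x),w\rangle\big).$$
Direct substitution gives

$$\Omega(T_x^rg,T_x^rg')=r^2\Omega_M(g,g')+r\langle b(T_x^rg)-b(x)-rMw,\ w'-w\rangle. \tag{2.8}$$

*Step 2: a helix.* Choose orthonormal $e_1,e_2$ with $\langle Me_1,e_2\rangle>\langle Me_2,e_1\rangle$, and choose $\sigma>0$ with $4\|M\|\sigma^2=1$. On the circle $w(t)=\sigma(e_1\cos t+e_2\sin t)$ we have $\oint\langle Mw,dw\rangle>0$. So, for a large integer $m$, the points $w_j=w(2\pi j/m)$ satisfy
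$$\tau:=\frac1m\sum_{j=0}^{m-1}\langle Mw_j,w_{j+1}-w_j\rangle\in(0,\tfrac12].$$
Define $g_j=(w_j,z_j)$ by $z_0=0$ and
$$z_{j+1}=z_j+1-\langle Mw_j,w_{j+1}-w_j\rangle.$$
The sequence $z_j-(1-\tau)j$ is periodic. Put $\zeta=2+\max_j|z_j-(1-\tau)j|$. For $i<j$,

$$\Omega_M(g_i,g_j)=\sum_{k=i}^{j-1}\big(1-\langle M(w_k-w_i),w_{k+1}-w_k\rangle\big)\ge1, \tag{2.9}$$

because the first term equals $1$ and the others are nonnegative. Thus each step gains one unit of $\Omega_M$ while rising only $1-\tau$ on average. We use this saving at every scale.

Put $\eta=\tau^2/10$ and $c_0=1+2\sigma(1+\ell)$. Fix an integer $n$ so large that $\lambda=\sqrt{(1+\tau)/n}$ satisfies

$$\lambda\le\eta,\qquad\zeta\lambda^2+2\sigma\ell c_0\lambda\le\eta,\qquad8\sigma\lambda\le\|w_1-w_0\|. \tag{2.10}$$

For $0\le j<n$, define
$$\begin{aligned}Q&=\{(w,z):\|w\|\le2\sigma,\ -\zeta\le z\le(1-\tau)n+\zeta\},\\ Q_j&=\{(w,z):\|w-w_j\|\le2\sigma\lambda,\ -\eta\le z-z_j\le1-\tau^2+\eta\}.\end{aligned}$$
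Then $g_j\in Q_j\subset Q$. If $g\in Q_i$ and $g'\in Q_j$ with $i<j$, the term $\langle Mw,w'-w\rangle$ differs from $\langle Mw_i,w_j-w_i\rangle$ by at most $12\|M\|\sigma^2\lambda=3\lambda$. So (2.9) yields

$$\Omega_M(g,g')\ge\tau^2-2\eta-3\lambda\ge5\eta. \tag{2.11}$$

Let $r\le1/(n+\zeta)$. Then $\|T_x^rg-x\|\le c_0r$ for all $x$ and all $g\in Q$. With $x'=T_x^rg_j$ we have
$$T_{x'}^{\lambda r}(w,z)=T_x^r\Big(w_j+\lambda w,\ z_j+\lambda^2z-\frac\lambda r\langle b(x')-b(x),w\rangle\Big).$$
Since $\lambda^2(1-\tau)n=1-\tau^2$, (2.10) gives

$$T_{x'}^{\lambda r}Q\subset T_x^rQ_j. \tag{2.12}$$

*Step 3: placing the construction.* By Egorov's theorem, there is a compact set $E\subset\operatorname{int}U$ of positive measure such that $\|M_y-M\|\le\eta/(4\sigma^2)$ on $E$ and
$$b(y+v)-b(y)=b'(y)v+o(\|v\|)$$
uniformly for $y\in E$.

Suppose that $y=T_x^r(w,z)\in E$ with $(w,z)\in Q$. Then $y-x=r(w,-\langle b(y),w\rangle)+O(r^2)$, so $b(y)-b(x)=rM_yw+o(r)$ uniformly. Hence there is $r_0\in(0,1/(n+\zeta)]$ such that $\|b(y)-b(x)-rMw\|\le\eta r/\sigma$ whenever $r\le r_0$. By (2.8) and (2.11), for such $r$,

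$$y\in E\cap T_x^rQ_i,\quad y'\in T_x^rQ_j,\quad i<j\quad\Longrightarrow\quad\Omega(y,y')\ge\eta r^2. \tag{2.13}$$

Put $r_k=r_0\lambda^k$, and decrease $r_0$ so that $\prod_k(1+\ell\sigma r_k)\le3/2$. Equip the space of sequences $\omega=(\omega_0,\omega_1,\dots)$, $\omega_k\in\{0,\dots,n-1\}$, with the lexicographic order and the uniform product measure $\mathbb P$. Define
$$x^0=x,\qquad x^{k+1}=T_{x^k}^{r_k}g_{\omega_k},\qquad Y_\omega(x)=\lim_kx^k.$$
The convergence is uniform, so $Y_\omega(x)$ is jointly continuous.

The $k$th step differs from the identity by an $\ell\sigma r_k$-Lipschitz map. Hence $Y_\omega-I$ is $1/2$-Lipschitz, and $Y_\omega$ is onto and $3/2$-Lipschitz. It follows that $|Y_\omega^{-1}(E)|\ge(2/3)^d|E|$ for every $\omega$. By Fubini's theorem, we can fix $x$ such that
$$G=\{\omega:y_\omega\in E\},\qquad y_\omega:=Y_\omega(x),$$
has positive probability.

Since $0\in Q$, (2.12) gives $y_\omega\in T_{x^k}^{r_k}Q_{\omega_k}$ for every $k$. Applying (2.13) at the first differing digit, we obtain $y_\omega\preceq y_{\omega'}$ for all $\omega<\omega'$ in $G$. If the first differing digits are $\omega_k=0$ and $\omega_k'=1$, then (2.10) also gives

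$$\|y_\omega-y_{\omega'}\|\ge\tfrac12\|w_1-w_0\|\,r_k. \tag{2.14}$$

*Step 4: extracting a sequence.* A $k$-cylinder is a set obtained by fixing $\omega_0,\dots,\omega_{k-1}$. By martingale convergence, there are $k_0\ge1$ and $G'\subset G$ of positive probability such that $G$ has relative measure greater than $1-1/n$ in every $k$-cylinder meeting $G'$, for $k\ge k_0$. In such a cylinder, every value of $\omega_k$ occurs in $G$.

Choose successive order intervals $I_1<I_2<\cdots$ with $\mathbb P(G'\cap I_k)=\mathbb P(G')/(k(k+1))$. At least
$$\frac{n^k\,\mathbb P(G')}{k(k+1)}-2$$
of the $k$-cylinders lie in $I_k$ and meet $G'$. For $k\ge k_0$, select in each of them two elements of $G$, with $\omega_k=0$ and $\omega_k=1$. List the corresponding points $y_\omega$ in increasing order of $\omega$ as $u_1,u_2,\dots$.

The two points of each pair are consecutive. By (2.14), the number in (2.7) is, for small $\delta$, at least a positive constant times $\delta^{-p_0}/\log^2(1/\delta)$, where $p_0=\log n/\log(1/\lambda)$. Since $n\lambda^2=1+\tau>1$, we have $p_0>2$. Any $p\in(2,p_0)$ works. □

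For a finite-dimensional subspace $V$ with orthogonal projection $P_V$, the operator $B_V=P_VB|_V$ is a regularizer on $V$. It satisfies $\langle B_Vx,y-x\rangle=\langle Bx,y-x\rangle$ for $x,y\in V$.

*Proof of Theorem 2.2.* Inequality (2.1) implies integrability, so $B$ has a cycle by Lemma 2.3. Choose a subspace $V$ containing it, with $3\le\dim V<\infty$. Lemmas 2.4 and 2.5, applied to $B_V$, give $p>2$ and a sequence $\{u_i\}$. Let $R\ge1$ bound its norms. The sets $K_i=\overline{\operatorname{conv}}\{u_j:j\ge i\}$ are compact and decreasing, and $\xi(K_i)=u_i$.

We choose positive coefficients inductively, starting with $c_1=1/2$, and put
$$\varphi_i=\frac12\sum_{j\le i}c_j\operatorname{dist}(\cdot,K_j)^2,\qquad\text{so that}\qquad\nabla\varphi_i=\sum_{j\le i}c_j(I-P_{K_j}).$$
The coefficients will have sum at most one, so $\varphi_i\in\mathcal F$ and $\arg\min\varphi_i=K_i$. With $n_0=0$, choose $n_i>n_{i-1}$ such that $\|X_{n_i}(\varphi_i)-u_i\|<2^{-i}$. By continuity, this inequality persists for all functions in $\mathcal F$ within some distance $d_i>0$ of $\varphi_i$. Set $c_{i+1}=\min\{c_i/2,\,d_i/(2R)\}$.

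The limit $\varphi=\lim\varphi_i$ is convex, has a $1$-Lipschitz gradient, and vanishes on the nonempty set $\bigcap K_i$. Thus $\varphi\in\mathcal F$. Moreover, $D(\varphi,\varphi_i)\le2Rc_{i+1}\le d_i$, so $\|X_{n_i}(\varphi)-u_i\|<2^{-i}$ for every $i$.

Apart from $O(\log(1/\delta))$ indices, each increment of $\{u_i\}$ of size at least $2\delta$ therefore gives a jump of $\{X_n(\varphi)\}$ of size at least $\delta$. Now apply (2.7). □

*Proof of Theorem 2.1.* Assume (i). Along a cycle we would have $u_i=\xi([u_i,u_{i+1}])$, and so $\Psi(u_i)<\Psi(u_{i+1})$ for every $i$, which is impossible. Lemma 2.3 gives (ii).

Assume (ii), and let $\varepsilon_0>\dots>\varepsilon_n$ and $x^*\in S$. By Lemma 1.2,
$$\sum_{i=1}^n\|x_{\varepsilon_i}-x_{\varepsilon_{i-1}}\|^2\le\Psi(x_{\varepsilon_n})\le\Psi(x^*)\le\Lambda\|x^*-o\|^2.$$
This proves (iii), which implies (iv).

Replacing $\varphi$ by $\tilde\varphi$ changes $x_\varepsilon$ by at most $\|\nabla\varphi(x_\varepsilon)-\nabla\tilde\varphi(x_\varepsilon)\|/(\beta\varepsilon)$. By Theorem 1.1, $X_n=x_{1/n}$ is therefore a selection method. So Theorem 2.2 shows that (iv) implies (i).

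If the twist points of some $B_V$ have positive measure, Lemma 2.5 gives a bounded sequence with $u_i\preceq u_{i+1}$ and $\sum\|u_{i+1}-u_i\|^2=\infty$. This contradicts (ii). Together with Lemmas 2.3 and 2.4, it proves the finite-dimensional criterion.

Finally, let $B$ be of class $C^1$. If $B$ has no twist point, then neither does any $B_V$, and Lemma 2.4 excludes cycles. If $x$ is a twist point with vectors $u,v$, take $V=\operatorname{span}\{x,Bx,u,v\}$. The twist points of $B_V$ then form a nonempty open set, so (ii) fails. □

**Corollary 2.6.** *If $\dim H\ge3$, an affine regularizer $Bx=Mx-a$ satisfies the conditions of Theorem 2.1 if and only if $M$ is self-adjoint.*

*Proof.* Given $u,v$, surjectivity of $B$ provides $x$ with $0\ne Bx\perp u,v$. So the absence of twist points is equivalent to the symmetry of $M$. □

*Remark 2.7.* Theorem 2.2 thus applies to $B(x_1,x_2,x_3)=(x_1-tx_2,\ x_2+tx_1,\ x_3)$ for every $t\ne0$. On the other hand, an integrable regularizer need not be a gradient. An example on $\mathbb R^3$ is $Bx=(1+t\chi(x))x$, with $\chi$ smooth, compactly supported and nonradial, and $t\ne0$ small.

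*Remark 2.8.* The restriction on the dimension is necessary. In the plane, the identity plus a quarter turn has cycles, yet every regularizer gives $V_2<\infty$. To see this, let $o=0$. If $\xi(S)=0$, the path is constant by (1.4). Otherwise its tail lies in the half-plane $\langle x,\xi(S)\rangle>0$, and the rest has finite length. Define $h$ there using shortest arcs to $\theta_0=\xi(S)/\|\xi(S)\|$. As there is only one angular variable, $h$ is constant along solutions of (2.3). By comparison, $h(x)\le h(y)$ when $x\preceq y$. The last paragraph of the proof of Lemma 2.3 now gives (2.1) in the half-plane.

## 3. Shifted Regularization

We now fix a problem (1.1) in $\mathbb R^d$ and an arbitrary regularizer $B$. For $a\in\mathbb R^d$, let $x_\varepsilon(a)$ be the path for the regularizer $x\mapsto Bx-a$. Denote its jump numbers and variations by $N_\delta(a)$ and $V_p(a)$.

**Theorem 3.1.** *Let $H=\mathbb R^d$, $x^*\in S$, $R>0$, and $W=\{a:\|a-Bx^*\|\le LR\}$.*

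(a) *If the points of $P\subset W$ have mutual distances at least $10L\delta$, then*
$$\sum_{a\in P}N_\delta(a)\le\Big(\frac{48\kappa^2R}{\delta}\Big)^{d+2}.$$

(b) *The mean of $N_\delta(a)$ over $W$ is at most $c(d,\kappa)R^2/\delta^2$.*

(c) *For $2<p\le d+2$, the set $\{a:V_p(a)=\infty\}$ has Hausdorff dimension at most $d+2-p$. In particular, for almost every $a$, we have $V_p(a)<\infty$ for all $p>2$.*

*Proof.* Dividing $A$, $B$ and $a$ by $L$, we may assume that $L=1$. Adding two instances of (1.3) gives
$$\beta\|x_\varepsilon(a)-x_\varepsilon(\tilde a)\|^2\le\langle a-\tilde a,\,x_\varepsilon(a)-x_\varepsilon(\tilde a)\rangle.$$
So $x_\varepsilon(\cdot)$ is $\kappa$-Lipschitz. Let $J_\varepsilon y$ be the path for the regularizer $x\mapsto x-y$. The same inequality shows that $J_\varepsilon$ and $I-J_\varepsilon$ are nonexpansive.

Put $y_\varepsilon(a)=x_\varepsilon(a)-Bx_\varepsilon(a)+a$. Then $x_\varepsilon(a)=J_\varepsilon y_\varepsilon(a)$ and $a=(I-J_\varepsilon+BJ_\varepsilon)y_\varepsilon(a)$. Hence

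$$\|a-\tilde a\|\le2\|y_\varepsilon(a)-y_\varepsilon(\tilde a)\|. \tag{3.1}$$

(a) For each $a\in P$, take finitely many nonoverlapping jump intervals $[\varepsilon',\varepsilon]$. By continuity we can shorten them so that $\|x_t(a)-x_\varepsilon(a)\|\le\delta$ on the interval, with equality at $t=\varepsilon'$. Then $\|y_t(a)-y_\varepsilon(a)\|\le2\delta$ on the interval.

Consider one jump, and put $x=x_\varepsilon(a)$, $y=y_\varepsilon(a)$ and $v=J_{\varepsilon'}y$. We have $v=x_{\varepsilon'}(\tilde a)$ for $\tilde a=y-v+Bv$, and $\|\tilde a-a\|\le2\|v-x\|$. Therefore
$$\delta\le\|x_{\varepsilon'}(a)-v\|+\|v-x\|\le3\kappa\|J_{\varepsilon'}y-J_\varepsilon y\|.$$
Attach to this jump the ball with center $y$ and radius $\delta/(12\kappa)$. Every $y'$ in that ball satisfies

$$\|J_{\varepsilon'}y'-J_\varepsilon y'\|\ge\frac{\delta}{6\kappa}. \tag{3.2}$$

By (1.4), $\|x_t(a)-x^*\|\le\kappa R$ for all $t$. Hence $\delta\le2\kappa R$ and $\|y-x^*\|\le3\kappa R$. All attached balls thus lie within distance $4\kappa R$ of $x^*$.

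Suppose that the balls of two jumps, belonging to distinct $a,\tilde a\in P$, contain the same point $y'$. If their intervals had a common point $t$, then $\|y_t(a)-y_t(\tilde a)\|<5\delta$. By (3.1), this contradicts the separation of $P$. So the jumps whose balls contain $y'$ have nonoverlapping intervals. By (3.2) and the Tikhonov estimate (1.5), there are at most $(24\kappa^2R/\delta)^2$ of them.

Comparing volumes, the total number of chosen jumps is at most
$$(24\kappa^2R/\delta)^2\,(48\kappa^2R/\delta)^d,$$
which proves (a).

(b) The set $\{a:N_\delta(a)\ge k\}$ is a projection of a $\sigma$-compact set, so $N_\delta$ is measurable. Apply (a) to $W\cap(v+10\delta\mathbb Z^d)$ and integrate over $v\in[0,10\delta)^d$.

(c) Let $2<q<p$ and $Z_k=\{a\in W:N_{2^{-k}}(a)\ge2^{kq}\}$. Applying (a) to a maximal separated subset shows that $Z_k$ is covered by $O(2^{k(d+2-q)})$ balls of radius $10\cdot2^{-k}$. A point of $W$ with $V_p(a)=\infty$ belongs to infinitely many $Z_k$. The set of such points therefore has dimension at most $d+2-q$. Let $q\uparrow p$ and $R\to\infty$. □

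*Remark 3.2.* We do not know whether $V_2(a)<\infty$ almost everywhere. Nor do we determine the largest exponent in Theorem 2.2.

## 4. Iterative Method

The explicit method of [1] starts from $x_0\in C$ and sets

$$x_{n+1}=P_C\big(x_n-\gamma_n(Ax_n+\varepsilon_nBx_n)\big). \tag{4.1}$$

When $A$ is $L_1$-Lipschitz, we consider the parameters

$$\varepsilon_n=(n+1)^{-s},\quad\gamma_n=c(n+1)^{-t},\quad0<s\le t,\quad s+t<1,\quad0<c\le\frac{\beta}{(L_1+L)^2}. \tag{4.2}$$

These exponents include those of [1, Remark 3.3].

**Theorem 4.1.** *Let $\dim H\ge3$. In (a) and (b), assume that $A$ is $L_1$-Lipschitz and that (4.2) holds.*

(a) *The iterates converge in norm to $\xi(S)$. If $B$ is integrable, they have finite quadratic variation.*

(b) *If $H=\mathbb R^d$, then for almost every $a$ the iterates for the regularizer $B-a$ have finite $p$-variation for all $p>2$.*

(c) *Let $B$ be nonintegrable, and let $p>2$ be as in Theorem 2.2. Fix any $x_0$ and any parameter sequences for which (4.1) converges in norm to $\xi(\arg\min\varphi)$ for all $\varphi\in\mathcal F$. Then, for some $\varphi\in\mathcal F$, the iterates satisfy $\delta^pN_\delta\to\infty$.*

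The proof uses a classical estimate.

**Lemma 4.2** (cf. [17]). *Let $b>0$, $0<\sigma<1$ and $\tau>\sigma$. If $a_n\ge0$ and $a_{n+1}\le(1-b(n+1)^{-\sigma})a_n+O(n^{-\tau})$, then $a_n=O(n^{\sigma-\tau})$.*

*Proof of Theorem 4.1.* Put $A_n=A+\varepsilon_nB$ and $\mu_n=\beta\gamma_n\varepsilon_n/2$. Under (4.2), the map $I-\gamma_nA_n$ is $(1-\mu_n)$-Lipschitz on $C$, because
$$1-2\beta\gamma_n\varepsilon_n+\gamma_n^2(L_1+L)^2\le1-2\mu_n.$$
Let $z_n=x_{\varepsilon_n}$ denote the point on the path, and put $e_n=x_n-z_n$. By (1.4), $\|z_{n+1}-z_n\|=O(1/n)$. Since $z_n$ is fixed by $P_C(I-\gamma_nA_n)$,
$$\|e_{n+1}\|\le(1-\mu_n)\|e_n\|+O(1/n).$$
Lemma 4.2 gives $\|e_n\|=O(n^{s+t-1})$. In particular, $x_n\to\xi(S)$.

Next put $v_n=(x_{n+1}-x_n)/\gamma_n$. The projection inequalities at steps $n$ and $n-1$ give
$$\langle v_n+A_nx_n,v_n\rangle\le0\le\langle v_{n-1}+A_{n-1}x_{n-1},v_n\rangle.$$
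Subtracting and using the Lipschitz bound for $I-\gamma_{n-1}A_{n-1}$, we obtain
$$\|v_n\|\le(1-\mu_{n-1})\|v_{n-1}\|+(\varepsilon_{n-1}-\varepsilon_n)\|Bx_n\|.$$
Lemma 4.2 gives $\|v_n\|=O(n^{t-1})$. Hence $\|e_{n+1}-e_n\|=O(1/n)$.

No $\delta$-jump of $\{e_n\}$ starts after an index of order $\delta^{-1/(1-s-t)}$. Up to that index the sequence has length $O(\log(1/\delta))$. So it makes $O(\delta^{-1}\log(1/\delta))$ jumps, and it has finite $p$-variation for all $p>1$.

Since $V_p$ is a seminorm and $x_n=z_n+e_n$, parts (a) and (b) follow from Theorems 2.1 and 3.1. For (c), induction shows that each $x_n$ depends continuously on $\varphi\in\mathcal F$, so Theorem 2.2 applies. □

## 5. Application

Integrability also decides whether a standard outer approximation method converges at all. Let $C_0,\dots,C_{m-1}$ be closed convex sets with nonempty intersection $S$, and put $C_n=C_{n\bmod m}$. To find $\xi(S)$, consider

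$$x_0=o,\qquad W_n=\{y:x_n\preceq y\},\qquad x_{n+1}=\xi(W_n\cap C_n). \tag{5.1}$$

By induction $S\subset W_n$, so the method is well defined. For $Bx=x-a$ this is Haugazeau's best approximation method [18]; see [19] for convex objective functions.

**Theorem 5.1.** *Let $\dim H\ge3$ and let $B$ be a regularizer.*

(a) *If $B$ is integrable, then (5.1) converges in norm to $\xi(S)$ for every such family of sets.*

(b) *Otherwise there are finitely many half-spaces, with a common interior point, for which $\{x_n\}_{n\ge1}$ is periodic and nonconstant.*

*Proof.* (a) Put $\xi=\xi(S)$. We have $x_n\preceq x_{n+1}$ and $x_n\preceq\xi$. By (1.2) the sequence is bounded, and by (2.1), $\sum\|x_{n+1}-x_n\|^2\le\Psi(\xi)$. Since $x_{n+1}\in C_n$, every weak cluster point lies in $S$. Using (1.2) again,
$$\limsup_n\beta\|x_n-\xi\|^2\le\limsup_n\langle B\xi,\xi-x_n\rangle\le0.$$

(b) By Lemmas 2.3 and 2.4, some $B_V$ has a twist point $x$. Use the coordinates of Lemma 2.5 near $x$, and construct the helix with $M=M_x$. The sequence $\tilde g_j=(w_j,\,z_j-(1-\tau)j)$ is $m$-periodic, and $\Omega_M(\tilde g_j,\tilde g_{j+1})=\tau$.

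By (2.8) and differentiability at $x$, the points $u_j=T_x^r\tilde g_j$ satisfy $\Omega(u_j,u_{j+1})=\tau r^2+o(r^2)$. For small $r$ they form a cycle, and all the half-spaces $C_j=\{y\in H:u_j\preceq y\}$ contain $x+Bx$ in their interior.

Since $W_0=H$, we have $x_1=\xi(C_0)=u_0$. If $x_n=u_{n-1}$, then $W_n=C_{n-1}$ contains $u_n=\xi(C_n)$, so $x_{n+1}=u_n$. The method therefore runs around the cycle forever. □

## References

[1] X. Xu and H.-K. Xu, "Regularization and iterative methods for monotone variational inequalities," *Fixed Point Theory and Applications*, vol. 2010, Article ID 765206, 2010.

[2] F. E. Browder, "Existence and approximation of solutions of nonlinear variational inequalities," *Proceedings of the National Academy of Sciences of the USA*, vol. 56, pp. 1080–1086, 1966.

[3] A. B. Bakushinskii and B. T. Polyak, "On the solution of variational inequalities," *Soviet Mathematics Doklady*, vol. 15, pp. 1705–1710, 1974.

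[4] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[5] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[6] Y. Shehu, "Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent," arXiv:2611.40145, 2026.

[7] D. Körnlein, "Quantitative strong convergence for the hybrid steepest descent method," arXiv:1610.00517, 2016.

[8] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

[9] M. Feischl, "Inf-sup stability implies quasi-orthogonality," *Mathematics of Computation*, vol. 91, pp. 2059–2094, 2022.

[10] M. Feischl and D. Niederkofler, "Quasi-orthogonality is a geometric property," arXiv:2611.25919, 2026.

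[11] H. S. Houthakker, "Revealed preference and the utility function," *Economica*, vol. 17, pp. 159–174, 1950.

[12] P. A. Samuelson, "The problem of integrability in utility theory," *Economica*, vol. 17, pp. 355–385, 1950.

[13] L. Hurwicz and M. K. Richter, "Ville axioms and consumer theory," *Econometrica*, vol. 47, pp. 603–619, 1979.

[14] Y. Hosoya, "Measuring utility from demand," *Journal of Mathematical Economics*, vol. 49, pp. 82–96, 2013.

[15] S. Simić, "Lipschitz distributions and Anosov flows," *Proceedings of the American Mathematical Society*, vol. 124, pp. 1869–1877, 1996.

[16] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.

[17] K. L. Chung, "On a stochastic approximation method," *Annals of Mathematical Statistics*, vol. 25, pp. 463–483, 1954.

[18] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

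[19] P. L. Combettes, "Strong convergence of block-iterative outer approximation methods for convex optimization," *SIAM Journal on Control and Optimization*, vol. 38, pp. 538–565, 2000.
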